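\documentclass[authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf T}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\q}{\mathrm q}
\newcommand{\lp}{\underline p}
\newcommand{\lc}{\underline c}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Multi-Rate Distributed Unscented Kalman Filtering\\ Modulo a Coupled Invisible Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the multi-rate distributed unscented Kalman filter with information-weighted fusion when a subspace of the state is invisible to every sensor. The error theorem of Abooshahab and Hovd requires this subspace to be trivial, and they leave the coupled case open. We assume a strongly connected graph, uniformly bounded coefficients with uniformly invertible transitions, collective detectability on the quotient, and linearizations that are exact and common to all nodes along the invisible subspace. The quotient error is then exponentially input-to-state stable, and hence exponentially bounded in mean square, whenever the linearization discrepancies are below an explicit threshold. The threshold is linear in the lower bound $\lp$ on the quotient information. This order is optimal; the earlier threshold has order $\lp^{13/2}$. If the invisible subspace is non-decaying, only the quotient blocks of the discrepancies must be small. For a Cholesky unscented filter with nonnegative weights this gives a global guarantee that can be checked on the model: a nearly linear, collectively observable subsystem may drive the non-decaying invisible states through any Lipschitz map. Examples show that exactness along the subspace cannot be dropped, and that the arithmetic diffusion mean can diverge for a stable linear plant that every node observes. The latter answers a second open question.
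\end{abstract}
\begin{keyword}
Kalman filtering \sep distributed filtering \sep covariance intersection \sep unobservable subspace \sep multi-rate systems
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sensor network can track a state that none of its nodes can track alone. A standard method lets each node run a Kalman-type filter and then average information matrices and information vectors with its neighbours. This is covariance intersection \citep{JU}, also known as consensus on information \citep{BC14} or information diffusion.

For linear systems, \citet{BC14} proved stability under collective observability. Later work covers time-varying systems \citep{HXF}, detectability conditions \citep{WR,LWHW}, convergence of the coupled Riccati recursion \citep{QDDS}, and time-varying graphs that need not be connected \citep{HCSY}. For nonlinear systems, \citet{BC16} proved local stability of the consensus extended Kalman filter. The closest work is \citet{AH}, cited below as [AH], which treats multi-rate unscented Kalman filters (UKFs). It allows a subspace $\V$ that no sensor sees, and it bounds the computed covariances on the quotient by $\V$. Its error theorem [AH, Theorem~4], however, needs $\V=\{0\}$, and its extension to the quotient for information-weighted fusion needs $\V$ to be dynamically decoupled. Two questions are left open there. Is the quotient error bounded when the visible states drive the invisible ones [AH, Remark~5]? Does collective detectability suffice if the estimates are averaged arithmetically [AH, Remark~4]?

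Coupling is common in applications: an unmeasured position integrates a measured velocity, and the common phase of a power grid integrates its frequency. For a linear model with deterministic gains and white noise, the consistency of covariance intersection \citep[Theorem~2]{HXF} turns a covariance bound into a mean-square bound. That argument does not apply to data-dependent gains or to linearization errors, and it gives no rate of forgetting. The usual Lyapunov argument does not apply either, because the information about a neutral or unstable invisible mode tends to zero. We know of no earlier error theorem for the nonlinear filter in this situation.

This paper makes four contributions. First, it proves a pathwise exponential bound on the quotient error for a coupled, possibly unstable $\V$ (Theorem~\ref{thm:main}). The additional hypotheses are strong connectivity and exact, common linearizations along $\V$; detectability is needed only across the network, not in each neighbourhood. Second, the admissible linearization discrepancy is raised from order $\lp^{13/2}$ to the optimal order $\lp$, where $\lp$ is the lower bound on the quotient information. This improves [AH, Theorem~4] even when $\V=\{0\}$. Third, for non-decaying $\V$ the discrepancy in the invisible dynamics need only be bounded. This yields a global result for a UKF whose visible subsystem is nearly linear, with no hypothesis on the realized linearizations (Theorem~\ref{thm:ukf}). Fourth, exact examples mark the limits of these results and answer the second question in the negative.

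Sections~\ref{sec:problem} and~\ref{sec:filter} describe the model and the filter, and Section~\ref{sec:detect} gives the structural conditions. The guarantees are stated in Section~\ref{sec:analysis} and compared with those of [AH] in Section~\ref{sec:compare}. Section~\ref{sec:examples} contains the examples. The sigma-point stages and the proofs are in the appendices.

\medskip
\noindent\textit{\textbf{Mathematical Notation}}: We write $|x|$ for the Euclidean norm, $|x|_\Omega^2=x^\T\Omega x$, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The state dimension is $n_x$. Superscripts $-$ and $+$ mark predicted and locally updated quantities, and fused quantities carry no superscript. The letter $M$ denotes a finite deterministic constant, independent of time, whose value may change between occurrences.

\section{Problem Formulation}\label{sec:problem}

The nodes form a finite directed graph. Node $l$ receives from the set $\N_l$, which contains $l$. If the graph is strongly connected, $L\ge1$ is an integer such that every node reaches every other in at most $L$ hops. On a base grid that contains all sampling instants,
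\[
x_{n+1}=f(x_n)+w_n,\qquad y_{l,n}=h_l(x_n)+\nu_{l,n},
\]
and $y_{l,n}$ exists only at the sampling ticks of node $l$.

Fix a proper subspace $\V\subset\mathbb R^{n_x}$. We use orthonormal coordinates $x=\col(z,\xi)=Uz+W\xi$ in which the columns of $W$ span $\V$, and we put $\Pi=UU^\T$. Every node is to estimate the quotient state $z$. Quotient blocks carry the superscript $\q$: thus $F^\q=U^\T FU$ for a matrix on the state space, and $H^\q=HU$ for a measurement matrix. The subspace is \emph{coupled} if $W^\T FU\ne0$.

\section{Multi-Rate Distributed Unscented Kalman Filtering}\label{sec:filter}

\subsection{Information diffusion}
The filter is Algorithm~3 of [AH]. At each tick a node predicts, assimilates its sample if it has one, and fuses once. Let $F_{l,n}$ and $H_{l,n}$ be its statistical linearizations, and let $Q_{l,n}$ and $R_{l,n}$ be the noise covariances with the regression residuals included (\ref{app:ukf}). With $\Omega=P^{-1}$ at each stage and $J_{l,n}=H_{l,n}^\T R_{l,n}^{-1}H_{l,n}$,
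\begin{equation}\label{eq:cov}
P^-_{l,n+1}=F_{l,n}P_{l,n}F_{l,n}^\T+Q_{l,n},\qquad
\Omega^+_{l,n}=\Omega^-_{l,n}+J_{l,n},\qquad
\Omega_{l,n}=\sum_{j}c_{j,l}(n)\,\Omega^+_{j,n}.
\end{equation}
The weights vanish for $j\notin\N_l$ and satisfy $\sum_jc_{j,l}(n)=1$. The fused estimate is the \emph{information mean}
$\hat x_{l,n}=P_{l,n}\sum_jc_{j,l}(n)\Omega^+_{j,n}\hat x^+_{j,n}$.
The alternative \emph{diffusion mean} $\sum_jc_{j,l}(n)\hat x^+_{j,n}$ is used only in Proposition~\ref{prop:arith}.

\subsection{Error relations and standing assumptions}
As in [AH], following \citet{BRD}, the linearization errors are represented by discrepancy matrices $E_{l,n}$ and $D_{l,n}$. The errors $e=x-\hat x$ then satisfy
\begin{align}
e^-_{l,n+1}&=(F_{l,n}+E_{l,n})\,e_{l,n}+w_{l,n},\label{eq:e1}\\
\Omega^+_{l,n}e^+_{l,n}&=\Omega^-_{l,n}e^-_{l,n}-H_{l,n}^\T R_{l,n}^{-1}\big(D_{l,n}e^-_{l,n}+v_{l,n}\big),\label{eq:e2}\\
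\Omega_{l,n}e_{l,n}&=\textstyle\sum_jc_{j,l}(n)\,\Omega^+_{j,n}e^+_{j,n}.\label{eq:e3}
\end{align}
Here \eqref{eq:e2} is the Kalman update for the innovation $(H+D)e^-+v$. At a tick without a sample, $H$, $D$ and $v$ are zero. The disturbances $w_{l,n}$ and $v_{l,n}$ are arbitrary, so they may include the bias of the sigma-point means. We put $\omega_n=\max_l(|w_{l,n-1}|+|v_{l,n}|)$. All matrices and weights may depend on the data.

\begin{assumption}\label{ass:bounds}
The matrices $P_{l,0}\succ0$ are deterministic. There are deterministic constants, with $\underline q,\underline r,\lc>0$, such that almost surely, for all $l$, $n$ and $j\in\N_l$,
\begin{gather*}
\|F_{l,n}\|\le\bar f,\quad \|F_{l,n}^{-1}\|\le\check f,\quad \|H_{l,n}\|\le\bar h,\quad
\|E_{l,n}\|\le\bar d_E,\quad \|D_{l,n}\|\le\bar d_D,\\
\underline qI\preceq Q_{l,n}\preceq\bar qI,\qquad R_{l,n}\succeq\underline rI,\qquad c_{j,l}(n)\ge\lc .
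\end{gather*}
\end{assumption}

\begin{assumption}\label{ass:inv}
There are deterministic matrices $G_n$ such that almost surely, for all $l$ and $n$,
\[
F_{l,n}W=WG_n,\qquad H_{l,n}W=0,\qquad E_{l,n}W=0,\qquad D_{l,n}W=0 .
\]
\end{assumption}

Assumption~\ref{ass:inv} is empty when $\V=\{0\}$. Otherwise it is the linearized form of the symmetry $f(x+W\xi)=f(x)+WG\xi$, $h_l(x+W\xi)=h_l(x)$. It leaves the coupling blocks $W^\T F_{l,n}U$ free, and they may differ between nodes. Define
\[
\bar p=\underline q^{-1}+\bar h^2\underline r^{-1},\qquad \alpha=(1+\bar p\bar q\check f^2)^{-1}.
\]
By \eqref{eq:cov}, each of $\Omega^-_{l,n}$, $\Omega^+_{l,n}$, $\Omega_{l,n}$ is at most $\bar pI$ for $n\ge1$.

\section{Distributed Estimation Modulo an Invisible Subspace}\label{sec:detect}

\subsection{Detectability notions}
A \emph{path from tick $k$ to $(l,n)$} is a sequence $\mathbf j=(j_k,\dots,j_n)$ with $j_n\in\N_l$ and $j_{i-1}\in\N_{j_i}$ for $k<i\le n$. Its transition matrix is $\Phi_{\mathbf j}=F_{j_n,n-1}\cdots F_{j_{k+1},k}$, which is $I$ if $k=n$.

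\begin{definition}\label{def:detect}
The network is \emph{collectively detectable modulo $\V$} if there are deterministic $N\ge1$ and $\beta>0$ such that, for all $l$ and $n\ge N$,
\begin{equation}\label{eq:gram}
\sum_{k=n-N+1}^n\ \sum_{\mathbf j\text{ from }k\text{ to }(l,n)}\Phi_{\mathbf j}^{-\T}J_{j_k,k}\Phi_{\mathbf j}^{-1}\succeq\beta\Pi .
\end{equation}
\end{definition}

The one-hop condition of [AH, Definition~2] asks the same of the partial sum with $j_{k+1}=\dots=j_n=l$, so it implies \eqref{eq:gram}. The next result is the familiar Gramian argument of \citet{BC14} and [AH, Theorem~3], carried out on the quotient.

\begin{proposition}\label{prop:floor}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:inv}, condition \eqref{eq:gram} implies, with $\lp=\lc(\alpha\lc)^{N-1}\beta$, that
\begin{equation}\label{eq:floor}
\Omega_{l,n}\succeq\lp\,\Pi\qquad\text{for all $l$ and all }n\ge N .
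\end{equation}
\end{proposition}

The error analysis uses only \eqref{eq:floor}, so any valid deterministic $\lp>0$ may be inserted in it.

\begin{definition}\label{def:nondecay}
Let $\mathcal R_0=0$ and $\mathcal R_{n+1}=G_n\mathcal R_nG_n^\T+I$. A subspace $\V\neq\{0\}$ is \emph{non-decaying} if $\lambda_{\min}(\mathcal R_n)\to\infty$.
\end{definition}

For constant $G$ this holds when every eigenvalue has modulus at least one. Indeed, $\mathcal R_n$ then increases, so a bounded $\lambda_{\min}(\mathcal R_n)$ would give, by compactness, a unit vector $u$ with $\sum_k|(G^\T)^ku|^2<\infty$, and no such vector exists.

\subsection{The local step on the quotient}
Let $S=(U^\T PU)^{-1}$ be the quotient information at each stage. Under Assumption~\ref{ass:inv} we have $U^\T F=F^\q U^\T$ and $H=H^\q U^\T$, and likewise for $E$ and $D$. Multiplying the prediction and the covariance form of the update by $U^\T$ and $U$ gives, with indices suppressed,
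\begin{equation}\label{eq:quot}
(S^-)^{-1}=F^\q S^{-1}(F^\q)^\T+Q^\q,\qquad S^+=S^-+J^\q .
\end{equation}
The quotient rows of the gain are $(S^+)^{-1}(H^\q)^\T R^{-1}$. Without disturbances, a prediction followed by an update therefore multiplies the quotient error by
\[
T_{l,n}=(S^+_{l,n+1})^{-1}\big[S^-_{l,n+1}-(H^\q_{l,n+1})^\T R_{l,n+1}^{-1}D^\q_{l,n+1}\big](F^\q_{l,n}+E^\q_{l,n}).
\]
We say that the \emph{local steps contract} if, for a deterministic $\rho\in(0,1)$,
\begin{equation}\label{eq:local}
T_{l,n}^\T S^+_{l,n+1}T_{l,n}\preceq\rho\,S_{l,n}\qquad\text{for all $l$ and all }n\ge N .
\end{equation}

\begin{remark}\label{rem:leak}
Fusion does not descend to the quotient. Fuse the errors $\col(0,\pm\xi)$ with equal weights and information matrices $\big[\begin{smallmatrix}2&\pm1\\ \pm1&1\end{smallmatrix}\big]$. Both inputs have quotient error $0$ and quotient information $1$. The output has quotient error $\xi/2$ and quotient information $2$. Thus disagreement along $\V$ enters the quotient, which is the obstacle identified in [AH, Remark~5]. The example also shows that the identification with a reduced filter in [AH, Corollary~2(i)] can fail at the fusion step. We do not use that corollary.
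\end{remark}

\section{Performance Analysis}\label{sec:analysis}

\subsection{The quotient error}
\begin{theorem}\label{thm:main}
Consider \eqref{eq:cov}--\eqref{eq:e3} under Assumptions~\ref{ass:bounds} and~\ref{ass:inv} and the bound \eqref{eq:floor}. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\V=\{0\}$, and the local steps contract.
\item[(b)] The graph is strongly connected, $\V$ is non-decaying, and the local steps contract.
\item[(c)] The graph is strongly connected, and
\begin{equation}\label{eq:small}
\bar d^{\,2}\triangleq\frac{2\bar d_E^2}{\underline q}+\frac{\bar d_D^2(\bar f+\bar d_E)^2}{\underline r}<\frac{\lp^2}{K},
\qquad
K\triangleq\frac{12L\,\bar p\,(\bar f^2+\bar q\bar p)}{\alpha^{L+1}\lc^{2L+1}} .
\end{equation}
\end{enumerate}
Then there are deterministic $M<\infty$ and $\theta\in(0,1)$ such that almost surely, for all $n\ge0$,
\begin{equation}\label{eq:iss}
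\max_l|U^\T e_{l,n}|\le M\theta^n\min_{u\in\V}\max_j|e_{j,0}-u|+M\sum_{k=1}^n\theta^{n-k}\omega_k .
\end{equation}
One may take $\theta^2=\rho$ in case (a), any $\theta^2\in\big(1-(1-\rho)\lp/(2K),\,1\big)$ in case (b), and $\theta^2=1-\lp/K+\bar d^{\,2}/\lp$ in case (c).
\end{theorem}

By Minkowski's inequality, \eqref{eq:iss} gives exponential boundedness of the $s$th moment of the quotient error whenever the initial errors and the $\omega_k$ have uniformly bounded $s$th moments, for any $s\ge1$. No independence is needed. In case (b), no smallness is required of the coupling discrepancy $W^\T EU$. Case (c) allows any behaviour of the $G_n$, including a mixture of stable and unstable modes. The contraction hypothesis has an explicit test.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:inv} and \eqref{eq:floor} hold, with $\|F^\q_{l,n}\|\le f_\q$ and $\|E^\q_{l,n}\|\le d_\q$. If
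\begin{equation}\label{eq:rho}
\rho_*\triangleq(f_\q+d_\q)^2\left(\frac1{f_\q^2+\underline q\,\lp}+\frac{\bar d_D^2}{\underline r\,\lp}\right)<1,
\end{equation}
then \eqref{eq:local} holds with $\rho=\rho_*$.
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:main} measures all errors modulo one \emph{common} shift along $\V$. It is known that fusion does not increase the information-weighted error (\citealp[Lemma~2]{BC14}; [AH, Lemma~3]). We keep the amount by which it decreases. The nodes' information matrices stay comparable even when they all degenerate along $\V$, so this decrease controls the disagreement in Remark~\ref{rem:leak}. For case (b) we also show that the computed correlation between $z$ and $\xi$ tends to zero. Two tools come from scalar averaging: absolute probability vectors in a quadratic Lyapunov function \citep{TN}, and the path method for Poincar\'e inequalities \citep{DS}.
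\end{remark}

\subsection{A global guarantee for the unscented filter}
Theorem~\ref{thm:main} has hypotheses on realized matrices. They can all be derived for the model
\begin{equation}\label{eq:model}
f(z,\xi)=\col\big(Az+\phi(z),\ G\xi+\psi(z)\big),\qquad h_l(z,\xi)=C_lz+\varphi_l(z).
\end{equation}

\begin{theorem}\label{thm:ukf}
Run the filter on \eqref{eq:model} with the sigma set of \ref{app:ukf}, fixed matrices $Q,R_l,P_{l,0}\succ0$, a strongly connected graph, and neighbour weights at least $\lc>0$. Suppose that $A$ is invertible, that every eigenvalue of $G$ has modulus at least one, and that for some $N_0\ge1$ and $\beta_0>0$,
\begin{equation}\label{eq:nominal}
\sum_{k=n-N_0+1}^n\ \sum_{j\text{ sampling at }k}(A^{k-n})^\T C_j^\T C_jA^{k-n}\succeq\beta_0I\qquad(n\ge N_0).
\end{equation}
Then there is $\ell_*>0$, independent of $G$ and $\psi$, with the following property. Let $\phi$ and all $\varphi_l$ be $\ell_*$-Lipschitz, let $\psi$ be globally Lipschitz with any constant, and let the noises have uniformly bounded second moments. Then, for some $M<\infty$ and $\theta\in(0,1)$, and for all initial estimates, all $l$ and all $n$,
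\[
\mathsf E|z_n-\hat z_{l,n}|^2\le M\theta^{2n}\max_j\mathsf E|e_{j,0}|^2+M .
\]
\end{theorem}

Neither the noise nor the initial error has to be small.

\section{Comparison of the Guarantees}\label{sec:compare}

Take $\V=\{0\}$ first. The proofs of [AH, Theorems~1 and~4] derive \eqref{eq:local}, with their factor $r_{\rm loc}$, from their coherence condition $\bar d_*\le\varepsilon_*$. Hence Proposition~\ref{prop:floor} and Theorem~\ref{thm:main}(a) contain the information-mean part of [AH, Theorem~4].

Now let $\lp\to0$ with the other bounds fixed. In the notation of [AH, Theorem~1], $\bar K\asymp\lp^{-1}$, $\delta\asymp\lp^4$, $\varepsilon_*\asymp\lp^{11/2}$ and $\bar d_*\asymp(\bar d_E+\bar d_D)/\lp$. Their condition thus admits discrepancies of order $\lp^{13/2}$. Both \eqref{eq:small} and \eqref{eq:rho} admit order $\lp$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
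\centering\small
\caption{Error guarantees for the information mean. The last two rows need strong connectivity and Assumption~\ref{ass:inv}.}\label{tab}
\begin{tabular}{llll}
\hline
Result & Invisible subspace & Gramian & Admissible discrepancy\\
\hline
{[AH, Theorem~4]} & trivial & one-hop & $E,D$ of order $\lp^{13/2}$\\
Theorem~\ref{thm:main}(a) & trivial & multi-hop & $E,D$ of order $\lp$\\
Theorem~\ref{thm:main}(b) & coupled, non-decaying & multi-hop & $E^\q,D$ of order $\lp$; $W^\T EU$ bounded\\
Theorem~\ref{thm:main}(c) & coupled, any $G_n$ & multi-hop & $E,D$ of order $\lp$\\
\hline
\end{tabular}
\end{table}

\section{Exact Examples}\label{sec:examples}

\subsection{The order of the threshold}
\begin{proposition}\label{prop:sharp}
For $p\in(0,1]$, take one node and a scalar state with $F=Q=R=1$, $H=p/\sqrt{1+p}$, $P_0=1/p$, and independent standard Gaussian disturbances. Then $\Omega_n=p$ for all $n$. The mean-square error is unbounded both for $(E,D)=(0,-H)$ and for $(E,D)=(p,0)$. In the first case $\rho_*=1$.
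\end{proposition}
So the strict inequality in \eqref{eq:rho} cannot be relaxed, and the order $\lp$ is optimal for each of $E$ and $D$. We do not claim that $K$ is optimal.

\subsection{The hypotheses on the invisible subspace}
Take two nodes, labelled $\pm$, with all weights $1/2$, equal initial errors and no disturbances. Let $Q=P_0=I_2$, $H=[1\ \ 0]$, $R=1$, $D=0$, and
\begin{equation}\label{eq:ex}
F_\pm=\begin{bmatrix}1&0\\ \pm s&g\end{bmatrix},\qquad
E_\pm=\begin{bmatrix}0&0\\ \pm b&\epsilon\pm\epsilon\end{bmatrix}.
\end{equation}
Here $\V$ is the second axis. All local maps descend to the quotient and $U^\T E_\pm=0$. Condition \eqref{eq:floor} holds with $\lp=1$, and \eqref{eq:local} holds with $\rho=1/2$.

\begin{proposition}\label{prop:needed}
In each of the following cases the quotient error in \eqref{eq:ex} grows exponentially for some initial error:
(i) $g=1$, $b=0$ and $s=\epsilon>0$, however small;
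(ii) $0<|g|<1$, $s=1$, $\epsilon=0$ and $b$ large enough.
\end{proposition}
By (i), the condition $EW=0$ cannot be weakened to $U^\T EW=0$. By (ii), non-decay cannot be dropped from Theorem~\ref{thm:main}(b).

\subsection{The diffusion mean}
\begin{proposition}\label{prop:arith}
For every $a\in(0,1)$ there is a linear time-invariant Gaussian model, with all eigenvalues of $F$ equal to $a$, and a two-node single-rate network with weights $1/2$, such that the following holds. Each node alone observes the state, Assumption~\ref{ass:bounds} holds with $E=D=0$, and the covariances \eqref{eq:cov} are constant. Nevertheless the mean-square error of the diffusion mean grows exponentially.
\end{proposition}

\section{Conclusion}
On a strongly connected graph, information diffusion estimates the visible part of a state stably in the presence of coupled, unstable invisible modes. It suffices that the quotient be collectively detectable, that the linearizations be exact and common along those modes, and that the remaining discrepancies be below a threshold of optimal order. Arithmetic averaging has no guarantee under detectability alone. Singular transitions, switching graphs, and invisible directions that depend on the state, such as rotations, are not covered.

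\appendix
\section{UKF Stages}\label{app:ukf}

Given $(\hat x,P)$, let $P=\mathsf L\mathsf L^\T$ be the lower-triangular Cholesky factorization in the order $(z,\xi)$, with columns $\mathsf l_i$. Fix $\gamma\ge\sqrt{n_x}$. The sigma points $\hat x\pm\gamma\mathsf l_i$ have weight $1/(2\gamma^2)$ each, and $\hat x$ has weight $1-n_x/\gamma^2\ge0$. They form a probability distribution with mean $\hat x$ and covariance $P$.

For a map $u$, let $\bar u$, $P_{uu}$ and $P_{ux}$ be its mean, covariance and cross-covariance under this distribution. Its regression matrix and residual are $\Delta_u=P_{ux}P^{-1}$ and $\Sigma_u=P_{uu}-\Delta_uP\Delta_u^\T\succeq0$ \citep{LBS}. The prediction takes the sigma-point mean of $f$ as $\hat x^-$, with $F_{l,n}=\Delta_f$ and $Q_{l,n}=Q+\Sigma_f$. The update draws new points from $(\hat x^-,P^-)$. It is the Kalman update with $H_{l,n}=\Delta_{h_l}$, $R_{l,n}=R_l+\Sigma_{h_l}$, and the sigma-point mean of $h_l$ as predicted measurement. Adding a linear map to $u$ adds its matrix to $\Delta_u$ and leaves $\Sigma_u$ and $\bar u-u(\hat x)$ unchanged.

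\begin{lemma}\label{lem:sigma}
If $u$ depends only on $z$ and is $\ell$-Lipschitz, then
\[
\Delta_uW=0,\qquad \|\Delta_u\|^2\le\ell^2\,\|(P^\q)^{-1}\|\tr P^\q,\qquad
\max\big\{\|\Sigma_u\|,\ |\bar u-u(\hat x)|^2\big\}\le\ell^2\tr P^\q .
\]
\end{lemma}
\begin{proof}
Let $Y$ have columns $[u(\hat x+\gamma\mathsf l_i)-u(\hat x-\gamma\mathsf l_i)]/(2\gamma)$. Then $P_{ux}=Y\mathsf L^\T$, so $\Delta_u=Y\mathsf L^{-1}$. The last $\dim\V$ columns of $\mathsf L$ lie in $\V$. Hence $Y=[Y_1\ \ 0]$ and $\Delta_u=[Y_1\mathsf L_1^{-1}\ \ 0]$, where $\mathsf L_1$ is the Cholesky factor of $P^\q$. Also $\|Y_1\|^2\le\ell^2\sum_i|U^\T\mathsf l_i|^2=\ell^2\tr P^\q$. Finally, $\|P_{uu}\|$ and $|\bar u-u(\hat x)|^2$ are at most the sigma-point mean of $|u-u(\hat x)|^2$, which is at most $\ell^2\tr P^\q$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

Until the proof of Theorem~\ref{thm:ukf}, we fix a realization on which Assumptions~\ref{ass:bounds} and~\ref{ass:inv} hold.

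\subsection{Auxiliary lemmas}
For $\Omega\succ0$ define
\[
S=(U^\T\Omega^{-1}U)^{-1},\quad \Theta=(W^\T\Omega^{-1}W)^{-1},\quad \Lambda=W^\T\Omega W,\quad X=\Lambda^{-1/2}W^\T\Omega U .
\]
These matrices inherit the indices of $\Omega$. For $x=\col(z,\xi)$, completing squares gives
\begin{gather}
|z|_S^2=\min_\xi|x|_\Omega^2,\qquad |\xi|_\Theta^2=\min_z|x|_\Omega^2,\label{eq:min}\\
|x|_\Omega^2=|z|_S^2+|m|^2,\qquad m\triangleq\Lambda^{-1/2}W^\T\Omega x=\Lambda^{1/2}\xi+Xz,\label{eq:split}\\
|\xi|_\Lambda^2-|\xi|_\Theta^2=|\zeta|^2_{U^\T\Omega U}=|U^\T\Omega W\xi|^2_{(U^\T\Omega U)^{-1}},\label{eq:gap}
\end{gather}
where $\zeta$ is the minimizing $z$ in \eqref{eq:min}. By \eqref{eq:min}, $S$ and $\Theta$ are monotone and concave in $\Omega$, and $\Omega\succeq p\Pi$ is equivalent to $S\succeq pI$.

\begin{lemma}\label{lem:steps}
Put $t=(\bar p+2\bar f^2/\underline q)^{-1}$.
\begin{enumerate}
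\item[(i)] For a prediction from $\Omega$ to $\Omega^-$, and all $x,a$,
\begin{equation}\label{eq:pred0}
|Fx+a|^2_{\Omega^-}\le|x|_\Omega^2+|a|^2/\underline q .
\end{equation}
If $\Omega\preceq\bar pI$, then also $|Fx|^2_{\Omega^-}\ge\alpha|x|^2_\Omega$ and
\begin{equation}\label{eq:pred}
|Fx+a|^2_{\Omega^-}\le|x|_\Omega^2-t|\Omega x|^2+2|a|^2/\underline q .
\end{equation}
\item[(ii)] If $\Omega^+x^+=\Omega^-x^--H^\T R^{-1}b$, then $|x^+|^2_{\Omega^+}\le|x^-|^2_{\Omega^-}+|b|^2/\underline r$.
\item[(iii)] Let $c_j$ be convex weights, $\Omega_j\succ0$, $\Omega=\sum_jc_j\Omega_j$ and $\Omega x=\sum_jc_j\Omega_jx_j$. Then for every $u$,
\[
\textstyle\sum_jc_j|x_j-u|^2_{\Omega_j}=|x-u|^2_\Omega+\sum_jc_j|x_j-x|^2_{\Omega_j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For every $u$, Cauchy--Schwarz gives $u^\T(Fx+a)\le|u|_{P^-}(|x|^2_\Omega+|a|^2_{Q^{-1}})^{1/2}$. This proves \eqref{eq:pred0}. The lower bound is [AH, Lemma~2]; it follows from $Q\preceq\bar p\bar q\check f^2FPF^\T$. With $y=\Omega x$, apply \eqref{eq:pred0} to the pair $(x-ty,\ a+tFy)$. The right side is at most
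$|x|^2_\Omega-2t|y|^2+t^2(\bar p+2\bar f^2/\underline q)|y|^2+2|a|^2/\underline q$, which gives \eqref{eq:pred}.

(ii) We have $|x^+|^2_{\Omega^+}=(x^+)^\T\Omega^-x^--(Hx^+)^\T R^{-1}b\le|x^+|_{\Omega^+}(|x^-|^2_{\Omega^-}+|b|^2_{R^{-1}})^{1/2}$.

(iii) Expand about $x$. The cross term vanishes because $\sum_jc_j\Omega_j(x_j-x)=0$.
\end{proof}

For the next two lemmas, assume \eqref{eq:floor} and strong connectivity. Choose probability vectors $\pi_n$ on the nodes with
\begin{equation}\label{eq:pi}
\pi_{j,n-1}=\textstyle\sum_lc_{j,l}(n)\,\pi_{l,n}\qquad(n\ge1).
\end{equation}
To obtain them, solve \eqref{eq:pi} backwards from later and later ticks and take a diagonal subsequence. They depend on future weights, which is harmless in a pathwise argument. Iterating \eqref{eq:pi} $L$ times shows that $\pi_{j,n}\ge\lc^L$. Put
\[
n_0=N+L+1,\qquad \chi=\alpha^{-1}(\alpha\lc)^{-L},\qquad \kappa=\bar p(\bar f^2+\bar q\bar p)/\lp .
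\]
Since $\bar p\ge1/\underline q$, we have $\bar q\bar p\ge1$, $\kappa\ge1$ and $\lp\le\bar p<1/t\le K$. An \emph{invisible trajectory} is a solution of $\xi_{n+1}=G_n\xi_n$. As $\|G_n^{-1}\|\le\check f$, one passes through any given vector at any given tick.

\begin{lemma}[fusion controls disagreement]\label{lem:poincare}
Let $n\ge n_0$. Then $\Lambda_{i,n}\preceq\chi\Lambda_{j,n}$ and $\Lambda_{j,n}\preceq(1+\kappa)\Theta_{j,n}$ for all $i,j$. Moreover, let $x_j^+$ be any vectors, let $x_l$ be their fusions \eqref{eq:e3} at tick $n$, and put
\[
\mathcal D=\textstyle\sum_{l,j}\pi_{l,n}\,c_{j,l}(n)\,|x_j^+-x_l|^2_{\Omega^+_{j,n}} .
\]
Then $|x_i^+-x_l|^2_{\Omega^+_{i,n}}\le K\mathcal D/\lp$ for all nodes $i$ and $l$.
\end{lemma}
\begin{proof}
\emph{Comparison along $\V$.} For an invisible trajectory put $g_{l,n}=|\xi_n|^2_{\Lambda_{l,n}}$, and define $g^\pm_{l,n}$ likewise. Since $HW=0$ and $FW=WG$, Lemma~\ref{lem:steps}(i) gives, for $n\ge1$,
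\begin{equation}\label{eq:g}
\alpha g_{j,n}\le g^-_{j,n+1}=g^+_{j,n+1}\le g_{j,n},\qquad g_{l,n+1}=\textstyle\sum_jc_{j,l}(n+1)\,g^+_{j,n+1}.
\end{equation}
So $\max_jg_{j,n}$ does not increase, and for $n\ge L+1$,
\[
g_{l,n}\ge(\alpha\lc)^L\max_jg_{j,n-L}\ge(\alpha\lc)^L\max_jg_{j,n}.
\]
Together with \eqref{eq:g}, this gives $\Lambda_{i,n}\preceq\chi\Lambda_{j,n}$ and $\Lambda^+_{i,n}\preceq\chi\Lambda^+_{j,n}$ for $n\ge n_0$.

\emph{Comparison on the whole space.} By \eqref{eq:floor} and \eqref{eq:quot}, $S^+_{j,n}\succeq(\bar f^2/\lp+\bar q)^{-1}I\succeq(\bar p/\kappa)I$. Thus both $\Omega=\Omega^+_{j,n}$ and $\Omega=\Omega_{j,n}$ satisfy $(\bar p/\kappa)\Pi\preceq\Omega\preceq\bar pI$. In \eqref{eq:gap} we then have
$|\zeta|^2_{U^\T\Omega U}\le\bar p|\zeta|^2\le\kappa|\col(\zeta,\xi)|^2_\Omega=\kappa|\xi|^2_\Theta$.
Hence $\Lambda\preceq(1+\kappa)\Theta$ at both stages. For any $x=\col(z,\xi)$ it follows that
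\[
|x|_{\Omega^+_{i,n}}\le\sqrt{\bar p}\,|z|+\sqrt\chi\,|\xi|_{\Lambda^+_{j,n}}
\le\big(\sqrt\kappa+\sqrt{\chi(1+\kappa)}\,\big)|x|_{\Omega^+_{j,n}} .
\]
As $(1+\sqrt2)^2<6$, we conclude that $\Omega^+_{i,n}\preceq6\chi\kappa\,\Omega^+_{j,n}$.

\emph{Paths.} Take a shortest path $i=j_0,j_1,\dots,j_k=l$ with $j_{s-1}\in\N_{j_s}$ and $1\le k\le L$; if $i=l$, use the self-loop. Then
\[
x_i^+-x_l=(x^+_{j_0}-x_{j_1})-(x^+_{j_1}-x_{j_1})+(x^+_{j_1}-x_{j_2})-\dots+(x^+_{j_{k-1}}-x_{j_k}).
\]
These $2k-1$ differences are distinct terms of $\mathcal D$, each with weight at least $\lc^{L+1}$. By Cauchy--Schwarz,
$|x_i^+-x_l|^2_{\Omega^+_{i,n}}\le2L\cdot6\chi\kappa\,\lc^{-L-1}\mathcal D=K\mathcal D/\lp$.
\end{proof}

\begin{lemma}[decorrelation]\label{lem:decor}
If $\V$ is also non-decaying, there is a deterministic sequence $\eta_n\to0$ such that, for all $l$ and $n\ge n_0$,
\[
\max\big\{\|X_{l,n}\|,\ \|X^-_{l,n+1}\|,\ \|\Lambda^-_{l,n+1}\|^{1/2}\big\}\le\eta_n .
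\]
\end{lemma}
\begin{proof}
\emph{The information along $\V$ vanishes.} Restrict \eqref{eq:pred0} to $x,a\in\V$ and minimize over the decompositions of $Fx+a$. This gives
$\Lambda^-_{l,n+1}\preceq(G_n\Lambda_{l,n}^{-1}G_n^\T+\underline qI)^{-1}$.
The update leaves $\Lambda$ unchanged and fusion averages it. By induction, for $n\ge1$,
\[
\Lambda^-_{l,n},\ \Lambda_{l,n}\preceq(\underline q\mathcal R_n)^{-1}\preceq\lambda_nI,\qquad
\lambda_n\triangleq\big(\underline q\,\lambda_{\min}(\mathcal R_n)\big)^{-1}\to0 .
\]

\emph{Prediction almost preserves $\Theta$.} Let $n\ge n_0$ and drop the indices. For any $u$ we have $F^\T Wu=WG^\T u+\Pi F^\T Wu$. Since $U^\T PU\preceq I/\lp$,
\[
|Wu|^2_{P^-}\le\Big(|G^\T u|_{\Theta^{-1}}+\bar f|u|/\sqrt{\lp}\Big)^2+\bar q|u|^2 .
\]
From $\Theta\preceq\Lambda\preceq\lambda_nI$ we get $|u|\le\check f\sqrt{\lambda_n}\,|G^\T u|_{\Theta^{-1}}$. Therefore
\begin{equation}\label{eq:theta}
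(\Theta^-)^{-1}\preceq(1+\delta_n)\,G\Theta^{-1}G^\T,\qquad
\delta_n\triangleq\Big(1+\bar f\check f\sqrt{\lambda_n/\lp}\Big)^2+\bar q\check f^2\lambda_n-1\to0 .
\end{equation}

\emph{The gap between $\Lambda$ and $\Theta$ closes.} Fix a nonzero invisible trajectory. Let $g$ be as in \eqref{eq:g}, put $\mu_{l,n}=|\xi_n|^2_{\Theta_{l,n}}$, and define $\mu^-_{l,n}$ likewise. By \eqref{eq:gap} and $U^\T\Omega U\succeq\lp I$, we have $|\Omega W\xi|^2\ge\lp(g-\mu)$. So \eqref{eq:pred} with $a=0$, and \eqref{eq:theta}, give
\[
g^-_{l,n+1}\le g_{l,n}-t\lp\,(g_{l,n}-\mu_{l,n}),\qquad \mu^-_{l,n+1}\ge\mu_{l,n}/(1+\delta_n).
\]
Let $\bar g_n$ and $\bar\mu_n$ be the averages over $l$ with weights $\pi_{l,n}$. Use \eqref{eq:pi}, \eqref{eq:g}, and the monotonicity and concavity of $\Theta$, to obtain
\[
\bar g_{n+1}\le\bar g_n-t\lp\,(\bar g_n-\bar\mu_n),\qquad \bar\mu_{n+1}\ge\bar\mu_n/(1+\delta_n).
\]
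The ratio $r_n=\bar g_n/\bar\mu_n-1$ lies in $[0,\kappa]$ by Lemma~\ref{lem:poincare}. Dividing the two inequalities gives
\[
r_{n+1}\le(1-t\lp)\,r_n+(1+\kappa)\delta_n .
\]
Hence $r_n\le\bar r_n$, where $\bar r_n\to0$ solves this recursion with equality and $\bar r_{n_0}=\kappa$. This sequence depends on neither the trajectory nor the realization.

Put $\epsilon_n=\chi\lc^{-L}\bar r_n$. Since $\bar\mu_n\le\bar g_n\le\chi g_{l,n}$, each node satisfies
$g_{l,n}-\mu_{l,n}\le\lc^{-L}r_n\bar\mu_n\le\epsilon_ng_{l,n}$. After prediction, by \eqref{eq:g},
\[
g^-_{l,n+1}-\mu^-_{l,n+1}\le g_{l,n}-\frac{\mu_{l,n}}{1+\delta_n}\le(\epsilon_n+\delta_n)g_{l,n}\le\frac{\epsilon_n+\delta_n}{\alpha}\,g^-_{l,n+1}.
\]
At either stage, \eqref{eq:gap} gives $|X^\T\Lambda^{1/2}\xi|^2=|U^\T\Omega W\xi|^2\le\bar p\,(g-\mu)$, while $g=|\Lambda^{1/2}\xi|^2$. As $\xi$ is arbitrary, $\eta_n^2=\max\{\lambda_{n+1},\ \bar p(\epsilon_n+\delta_n)/\alpha\}$ works.
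\end{proof}

\subsection{Proofs of Propositions~\ref{prop:floor} and~\ref{prop:local}}
\begin{proof}[Proof of Proposition~\ref{prop:floor}]
We have $S_{j,n}\preceq\bar pI$ for $n\ge1$, and $(F^\q)^{-1}=U^\T F^{-1}U$. So the lower bound in Lemma~\ref{lem:steps}(i) applies to \eqref{eq:quot}. With the concavity of $S$ it gives, for $n\ge2$,
\[
S_{l,n}\succeq\lc\sum_{j\in\N_l}\Big[J^\q_{j,n}+\alpha\,(F^\q_{j,n-1})^{-\T}S_{j,n-1}(F^\q_{j,n-1})^{-1}\Big].
\]
Apply this $N-1$ times, and at tick $k=n-N+1\ge1$ use $S_{i,k}\succeq\lc\sum_{j\in\N_i}J^\q_{j,k}$. The quotient block of each term of \eqref{eq:gram} appears with coefficient $\lc(\alpha\lc)^{n-k}\ge\lc(\alpha\lc)^{N-1}$. Hence $S_{l,n}\succeq\lp I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $B=F^\q+E^\q$, $Y=BS^{-1/2}$ and $q'=\underline q-(2f_\q d_\q+d_\q^2)/\lp$. By \eqref{eq:rho}, $q'>0$. Since $\|S^{-1}\|\le1/\lp$, equation \eqref{eq:quot} gives $(S^-)^{-1}\succeq YY^\T+q'I$. Also $\|Y\|^2\le s\triangleq(f_\q+d_\q)^2/\lp$. The singular value decomposition of $Y$ now yields
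\[
|Bz|^2_{S^-}\le\frac{s}{s+q'}\,|z|^2_S=\frac{(f_\q+d_\q)^2}{f_\q^2+\underline q\,\lp}\,|z|_S^2 .
\]
By Lemma~\ref{lem:steps}(ii) on the quotient, the update adds at most $\bar d_D^2|Bz|^2/\underline r\le(\bar d_D^2s/\underline r)|z|_S^2$. The sum is $\rho_*|z|_S^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Reductions.} Let $\xi_n$ be an invisible trajectory. By Assumption~\ref{ass:inv}, setting every error at tick $n$ equal to $W\xi_n$ solves \eqref{eq:e1}--\eqref{eq:e3} without disturbances. Subtracting such a solution changes no quotient error. We may therefore assume that the minimum in \eqref{eq:iss} is attained at $u=0$.

Since $\max_l\|P_{l,n+1}\|\le\bar f^2\max_l\|P_{l,n}\|+\bar q$, the coefficients of the error recursion have deterministic bounds up to any fixed tick $n_1$. So all errors at a tick $n\le n_1$ are at most $M(\max_j|e_{j,0}|+\sum_{k\le n}\omega_k)$. It remains to prove contraction from some deterministic $n_1$ onwards. By Lemma~\ref{lem:steps}(ii), the disturbances of one tick contribute to $e^+_{l,n+1}$ a vector whose squared $\Omega^+_{l,n+1}$-norm is at most
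\begin{equation}\label{eq:noise}
|w_{l,n}|^2/\underline q+|D_{l,n+1}w_{l,n}+v_{l,n+1}|^2/\underline r\le M\omega_{n+1}^2 .
\end{equation}

\emph{Case (a).} Here $S=\Omega$. For $n\ge N$, Lemma~\ref{lem:steps}(iii), \eqref{eq:local} and \eqref{eq:noise} give
\[
\max_l|e_{l,n+1}|_{\Omega_{l,n+1}}\le\sqrt\rho\,\max_l|e_{l,n}|_{\Omega_{l,n}}+M\omega_{n+1}.
\]
Iteration and \eqref{eq:floor} prove \eqref{eq:iss}.

\emph{The Lyapunov function for (b) and (c).} For a family $\mathbf x=(x_j^+)_j$ define the seminorm
\[
[\mathbf x]_n^2=\min_{u\in\V}\ \textstyle\sum_j\pi_{j,n-1}\,|x_j^+-u|^2_{\Omega^+_{j,n}} .
\]
Let $x_l=\col(z_l,\xi_l)$ be the fusions of $\mathbf x$ at tick $n$. Let $x_l^-$ and $x_l'$ be the results of the following prediction and update without disturbances, and put $\mathbf x'=(x'_l)_l$. We shall show that, for all $\mathbf x$ and all $n$ beyond a deterministic $n_1\ge n_0$,
\begin{equation}\label{eq:goal}
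[\mathbf x']_{n+1}\le\theta\,[\mathbf x]_n .
\end{equation}
A common shift of $\mathbf x$ along $\V$ produces a common shift of $\mathbf x'$ along $\V$, and changes no $z_l$. So we may assume that $u=0$ attains $V\triangleq[\mathbf x]_n^2$. Write $\pi_l=\pi_{l,n}$ and $\Omega_l=\Omega_{l,n}$. Lemma~\ref{lem:steps}(iii) and \eqref{eq:pi} give
\begin{equation}\label{eq:energy}
\textstyle\sum_l\pi_l|x_l|^2_{\Omega_l}=V-\mathcal D,\qquad\text{while}\qquad
[\mathbf x']^2_{n+1}\le\sum_l\pi_l|x_l'|^2_{\Omega^+_{l,n+1}} .
\end{equation}
In particular $\lc^L\lp\,|z_l|^2\le[\mathbf x]_n^2$. For the actual errors $\mathbf e_n=(e^+_{j,n})_j$, \eqref{eq:goal} and \eqref{eq:noise} give $[\mathbf e_{n+1}]_{n+1}\le\theta[\mathbf e_n]_n+M\omega_{n+1}$. These two facts imply \eqref{eq:iss}, so only \eqref{eq:goal} remains.

\emph{Case (c).} Put $\mathcal Y=\sum_l\pi_l|\Omega_lx_l|^2$ and
\[
\bar\Omega=\textstyle\sum_j\pi_{j,n-1}\Omega^+_{j,n}=\sum_l\pi_l\Omega_l\succeq\lp\Pi,\qquad
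\bar y=\sum_j\pi_{j,n-1}\Omega^+_{j,n}x_j^+=\sum_l\pi_l\Omega_lx_l .
\]
Optimality of $u=0$ means that $W^\T\bar y=0$. Hence $\bar y^\T\bar\Omega^{-1}\bar y\le|\bar y|^2/\lp\le\mathcal Y/\lp$. Apply Lemma~\ref{lem:steps}(iii) with the weights $\pi_{j,n-1}$. Then bound the resulting minimum by its value at any one $x_l$, using Lemma~\ref{lem:poincare}:
\begin{equation}\label{eq:coercive}
V=\bar y^\T\bar\Omega^{-1}\bar y+\min_{x\in\mathbb R^{n_x}}\sum_j\pi_{j,n-1}|x_j^+-x|^2_{\Omega^+_{j,n}}
\le\frac{\mathcal Y+K\mathcal D}{\lp}\le\frac K{\lp}\,(t\mathcal Y+\mathcal D).
\end{equation}
Assumption~\ref{ass:inv} gives $|Ex_l|\le\bar d_E|z_l|$ and $|Dx_l^-|\le\bar d_D(\bar f+\bar d_E)|z_l|$. So \eqref{eq:pred} and Lemma~\ref{lem:steps}(ii) yield
\[
|x_l'|^2_{\Omega^+_{l,n+1}}\le|x_l|^2_{\Omega_l}-t|\Omega_lx_l|^2+\bar d^{\,2}|z_l|^2 .
\]
Average over $l$, and use \eqref{eq:energy}, \eqref{eq:coercive} and $\sum_l\pi_l|z_l|^2\le V/\lp$:
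\[
[\mathbf x']^2_{n+1}\le V-\mathcal D-t\mathcal Y+\frac{\bar d^{\,2}}{\lp}V\le\Big(1-\frac{\lp}{K}+\frac{\bar d^{\,2}}{\lp}\Big)V .
\]
The factor is below one by \eqref{eq:small}.

\emph{Case (b).} Put $\mathcal Z=\sum_l\pi_l|z_l|^2_{S_{l,n}}$. Choosing $u=W\xi_l$ in the seminorm and using Lemma~\ref{lem:poincare} gives $V\le2K\mathcal D/\lp+2\bar p|z_l|^2$ for each $l$. Averaging over $l$,
\begin{equation}\label{eq:coercive2}
V\le(2K/\lp)(\mathcal D+\mathcal Z).
\end{equation}
Fix a node and drop its index. Let $m$, $m^-$, $m'$ be the vectors in \eqref{eq:split} for $x$, $x^-$, $x'$, each in the metric of its own stage. Since $HW=0$, the update changes neither $\Lambda$ nor $W^\T\Omega x$. Thus $m'=m^-$. Next, $\xi^-=G\xi+W^\T(F+E)Uz$ and $|z^-|\le(\bar f+\bar d_E)|z|$, and $|G\xi|_{\Lambda^-}\le|\xi|_\Lambda$ by \eqref{eq:g}. Lemma~\ref{lem:decor} therefore gives
\[
|m'|\le|\xi^-|_{\Lambda^-}+\eta_n|z^-|\le|\xi|_\Lambda+2(\bar f+\bar d_E)\eta_n|z|\le|m|+(1+2\bar f+2\bar d_E)\,\eta_n|z| .
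\]
We also have $|m|\le|x|_\Omega$ and $\lp|z|^2\le|x|_\Omega^2$, and $|z'|^2_{S^+}\le\rho|z|_S^2$ by \eqref{eq:local}. So \eqref{eq:split} yields
\[
|x'|^2_{\Omega^+}\le(1+M\eta_n)|x|^2_\Omega-(1-\rho)|z|_S^2 .
\]
Average over the nodes, and use \eqref{eq:energy} and \eqref{eq:coercive2}:
\[
[\mathbf x']^2_{n+1}\le(1+M\eta_n)V-\mathcal D-(1-\rho)\mathcal Z\le\Big(1-\frac{(1-\rho)\lp}{2K}+M\eta_n\Big)V .
\]
Since $\eta_n\to0$ deterministically, \eqref{eq:goal} holds from a deterministic tick onwards for each stated $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:ukf}}
By Lemma~\ref{lem:sigma}, $F_{l,n}W=WG$ and $H_{l,n}W=0$ always hold, so \eqref{eq:quot} is valid. Also $Q_{l,n}\succeq Q$ and $R_{l,n}\succeq R_l$, which fixes $\underline q$ and $\underline r$.

\emph{The realized Gramian.} Call a prediction \emph{$\delta$-good} if $F^\q_{l,n}$ and $Q^\q_{l,n}$ are within $\delta$ of $A$ and $Q^\q$. Call a measurement update $\delta$-good if $H^\q_{l,n}$ and $R_{l,n}$ are within $\delta$ of $C_l$ and $R_l$. Put $N=N_0+L$. For $k\le n-L$, every node starts a path from tick $k$ to $(l,n)$. So for $\delta=0$, condition \eqref{eq:nominal} at tick $n-L$ bounds the left side of \eqref{eq:gram} below by $2\beta\Pi$, where
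\[
2\beta=\beta_0\|A\|^{-2L}/\max_j\|R_j\| .
\]
That left side is a continuous function of the matrices $F^\q$, $H^\q$, $R$ in the window, and a window has finitely many sampling patterns. Hence there is $0<\delta\le\min\{1,(2\|A^{-1}\|)^{-1}\}$ such that \eqref{eq:gram} holds on every window of $\delta$-good steps. Such steps satisfy
\[
\|F^\q\|\le\|A\|+1,\quad \|(F^\q)^{-1}\|\le2\|A^{-1}\|,\quad \|Q^\q_{l,n}\|\le\|Q\|+1,\quad \|H\|\le\max_j\|C_j\|+1 .
\]

\emph{Induction over the steps.} The proof of Proposition~\ref{prop:floor} at tick $n$ uses only these four bounds, the constants $\underline q,\underline r,\lc$, and the steps up to tick $n$. While all steps are $\delta$-good, it therefore gives $S_{l,n}\succeq\lp I$ for $n\ge N$, with $\lp$ independent of $G$ and $\psi$. For the ticks $n<N$ and for the predicted stage, \eqref{eq:quot} and the concavity of $S$ give lower bounds of the same kind. The upper bound is $\bar p$, or the initial value.

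So there is $b\ge1$, independent of time, $G$ and $\psi$, with this property: if all earlier steps were $\delta$-good, the covariance entering the next step satisfies $b^{-1}I\preceq P^\q\preceq bI$. By Lemma~\ref{lem:sigma} applied to $\phi$ or $\varphi_l$, that step is then $\delta$-good, provided
$\max\{\ell_*b\sqrt{n_x},\ \ell_*^2bn_x\}\le\delta$.
With such an $\ell_*$, all steps are $\delta$-good and \eqref{eq:floor} holds for every data record. Lemma~\ref{lem:sigma} applied to $\col(\phi,\psi)$ now bounds the full matrices $F_{l,n}$ and $Q_{l,n}$. The block-triangular form then bounds $F_{l,n}^{-1}$.

\emph{The error relations.} For an $\ell$-Lipschitz map $u$ of $z$, we can write $u(z)-u(\hat z)=B_u(z-\hat z)$ with a matrix $B_u$ of rank at most one and norm at most $\ell$. For $u=\col(\phi,\psi)$ this gives \eqref{eq:e1} with
\[
E_{l,n}=B_uU^\T-\Delta_u,\qquad w_{l,n}=w_n+u(\hat z_{l,n})-\bar u .
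\]
The choice $u=\varphi_l$ gives $D_{l,n}$ and $v_{l,n}$ in the same way. By Lemma~\ref{lem:sigma}, $EW=0$ and $DW=0$, and $E$ and the biases are uniformly bounded. Applied to $\phi$ and $\varphi_l$ alone, the same estimates give $\|E^\q\|,\|D\|\le\ell_*(1+b\sqrt{n_x})$. Thus Assumptions~\ref{ass:bounds} and~\ref{ass:inv} hold.

Take $f_\q=\|A\|+1$. As $\ell_*\to0$, the number $\rho_*$ tends to $f_\q^2/(f_\q^2+\underline q\,\lp)<1$, and it involves neither $G$ nor $\psi$. Decrease $\ell_*$ until $\rho_*<1$. Proposition~\ref{prop:local}, Theorem~\ref{thm:main}(b) (or (a), if $\V=\{0\}$) and Minkowski's inequality finish the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:sharp}--\ref{prop:arith}}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If $\Omega=p$, then $\Omega^-=p/(1+p)$ and $\Omega^+=\Omega^-+H^2=p$. The multiplier $T=(\Omega^--HD)(1+E)/p$ equals $1$ in both cases. So the error is a random walk with nondegenerate increments. In the first case $\rho_*=1/(1+p)+H^2/p=1$.
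\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
The two nodes have the same fused covariance and error. Suppose these are $\diag(\sigma,\tau)$ and $\col(z,\xi)$. With $\Delta=(\sigma+1)(g^2\tau+1)+s^2\sigma$,
\[
\Omega^-_\pm=\frac1\Delta\begin{bmatrix}g^2\tau+1+s^2\sigma&\mp s\sigma\\ \mp s\sigma&\sigma+1\end{bmatrix},\qquad
e^-_\pm=\begin{bmatrix}z\\ \pm(s+b)z+(g+\epsilon\pm\epsilon)\xi\end{bmatrix}.
\]
The next fused covariance is again diagonal, with $\sigma'\in[\frac12,1]$ and $\tau'=\Delta/(\sigma+1)\le g^2\tau+1+s^2$. Averaging the vectors $\Omega^+_\pm e^+_\pm=\Omega^-_\pm e^-_\pm$ gives
\[
z'=\frac{\sigma'}{\Delta}\big[(g^2\tau+1-sb\sigma)z-s\epsilon\sigma\xi\big],\qquad \xi'=(g+\epsilon)\xi .
\]
In case (i), start from $\col(0,1)$. Then $z_n\le0$, $\Delta_n=O(n)$ and $|z_{n+1}|\ge\epsilon^2(1+\epsilon)^n/(4\Delta_n)$. In case (ii), start from $\col(1,0)$. The sequences $\tau_n$ and $\Delta_n$ are bounded and do not depend on $b$. So $|z_{n+1}|\ge2|z_n|$ for all $n$ once $b$ is large.
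\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arith}]
Choose the dimension $d$ so that $2\sin(\pi/(2d))<a$; for example, $d=4$ serves for $a=0.8$. Write $(\lambda-a)^d=\lambda^d-\sum_{i=1}^da_i\lambda^{d-i}$. Let $\mathsf e$ be the first unit vector and $\mathsf Z$ the upper shift matrix, and let $b$ have entries $b_i=2^{i-1}a_i$. For any scalar $\tau$, the matrix determinant lemma gives
\begin{equation}\label{eq:char}
\det\big(\lambda I-\tfrac12\mathsf Z-\tau b\mathsf e^\T\big)=\lambda^d-\tau\textstyle\sum_ia_i\lambda^{d-i}=(1-\tau)\lambda^d+\tau(\lambda-a)^d .
\end{equation}
Put $F=\frac12\mathsf Z+b\mathsf e^\T$. All its eigenvalues equal $a$. The pair $(F,\mathsf e^\T)$ is observable, because it arises from $(\frac12\mathsf Z,\mathsf e^\T)$ by output injection.

Let both nodes measure $\mathsf e^\T x$, with noise variances $1/r$ and $r$. Put
\[
\varepsilon=\big(1+\tfrac12(r+r^{-1})\big)^{-1},\qquad P=\diag(\varepsilon,1,\dots,1),\qquad
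Q=I-FPF^\T=I-\varepsilon bb^\T-\tfrac14\mathsf Z\mathsf Z^\T .
\]
Fix $r$ so large that $Q\succ0$. Start both nodes from the true prior, with covariance $P$. Then $P^-=I$, and the fused information is $I+\frac12(r+r^{-1})\mathsf e\mathsf e^\T=P^{-1}$. So the covariances are constant.

The two gains are $r\mathsf e/(1+r)$ and $\mathsf e/(1+r)$, and their average is $\mathsf e/2$. The common error of the diffusion mean therefore obeys $e_{n+1}=Be_n+\text{noise}$, with $B=(I-\frac12\mathsf e\mathsf e^\T)F$ and centred noise independent of $e_0$. The matrix $B$ has the same spectrum as $F(I-\frac12\mathsf e\mathsf e^\T)=\frac12\mathsf Z+\frac12b\mathsf e^\T$. By \eqref{eq:char} with $\tau=\frac12$, one eigenvalue is $\lambda=a/(1-\exp(\mathrm i\pi/d))$. Its modulus is $a/(2\sin(\pi/(2d)))>1$, and $\mathsf E|e_n|^2\ge\varepsilon\|B^n\|^2\ge\varepsilon|\lambda|^{2n}$.
\end{proof}

\begin{thebibliography}{99}\small
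\bibitem[Abooshahab and Hovd(2026)]{AH}
Abooshahab, M.A., Hovd, M., 2026. Multi-rate distributed unscented Kalman filtering under collective detectability. arXiv:2608.10921.

\bibitem[Battistelli and Chisci(2014)]{BC14}
Battistelli, G., Chisci, L., 2014. Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability. Automatica 50, 707--718.

\bibitem[Battistelli and Chisci(2016)]{BC16}
Battistelli, G., Chisci, L., 2016. Stability of consensus extended Kalman filter for distributed state estimation. Automatica 68, 169--178.

\bibitem[Boutayeb et~al.(1997)]{BRD}
Boutayeb, M., Rafaralahy, H., Darouach, M., 1997. Convergence analysis of the extended Kalman filter used as an observer for nonlinear deterministic discrete-time systems. IEEE Trans. Automat. Control 42, 581--586.

\bibitem[Diaconis and Stroock(1991)]{DS}
Diaconis, P., Stroock, D., 1991. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab. 1, 36--61.

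\bibitem[He et~al.(2018)]{HXF}
He, X., Xue, W., Fang, H., 2018. Consistent distributed state estimation with global observability over sensor network. Automatica 92, 162--172. Theorem numbering as in arXiv:1711.04993.

\bibitem[Hu et~al.(2025)]{HCSY}
Hu, Z., Chen, B., Sun, C., Yu, L., 2025. Covariance-intersection-based distributed Kalman filtering: stability problems revisited. arXiv:2504.05681.

\bibitem[Julier and Uhlmann(1997)]{JU}
Julier, S.J., Uhlmann, J.K., 1997. A non-divergent estimation algorithm in the presence of unknown correlations. Proc. American Control Conference, 2369--2373.

\bibitem[Lefebvre et~al.(2002)]{LBS}
Lefebvre, T., Bruyninckx, H., De Schutter, J., 2002. Comment on ``A new method for the nonlinear transformation of means and covariances in filters and estimators''. IEEE Trans. Automat. Control 47, 1406--1409.

\bibitem[Li et~al.(2020)]{LWHW}
Li, W., Wang, Z., Ho, D.W.C., Wei, G., 2020. On boundedness of error covariances for Kalman consensus filtering problems. IEEE Trans. Automat. Control 65, 2654--2661.

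\bibitem[Qian et~al.(2022)]{QDDS}
Qian, J., Duan, P., Duan, Z., Shi, L., 2022. Harmonic-coupled Riccati equation and its applications in distributed filtering. arXiv:2211.11247.

\bibitem[Touri and Nedi\'c(2014)]{TN}
Touri, B., Nedi\'c, A., 2014. Product of random stochastic matrices. IEEE Trans. Automat. Control 59, 437--448.

\bibitem[Wang and Ren(2018)]{WR}
Wang, S., Ren, W., 2018. On the convergence conditions of distributed dynamic state estimation using sensor networks: a unified framework. IEEE Trans. Control Syst. Technol. 26, 1300--1316.
\end{thebibliography}
\end{document}
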